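\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{The largest production rate in a symmetric convex warehouse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic production planning model of \cite{CCP}, production of $N$ goods stops when the inventory leaves a ball. The optimal production is then never larger than the inventory, and their ratio is $O(1/N)$ at a fixed inventory level. We determine how far these bounds extend when the ball is replaced by a bounded, centrally symmetric convex warehouse. The best constant in the bound of production by inventory is exactly $N-1$ for $N=2$ and for all sufficiently large $N$, and it is $N+O(1)$ for every $N\geq 2$. It is never below $N-1$, so the bound of \cite{CCP} extends for two goods and fails for three or more. For warehouses invariant under permutations and sign changes of the goods, the best constant has order $N/\ln N$, and cubes attain this order.
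\end{abstract}

\section{Introduction}

Stochastic production planning with one good was studied in \cite{BS}, and a model with several goods in \cite{CP}. Canepa, Covei and Pirvu \cite{CCP} obtained quantitative answers by stopping production when the inventory $y$ leaves a ball, a shape which they chose for tractability. They found that the optimal rate $\bar p_i/y_i$ is common to all goods, lies between $0$ and $1$, and is $O(1/N)$ at a fixed inventory level. They concluded that the zero control is an approximate solution when the number $N$ of goods is large.

Covei later treated other radial holding costs in the ball \cite{C1}, and set up the HJB equation in smooth convex domains \cite{C2}. The latter work is the closest to ours. Its results are qualitative, and we know of no bound on the production rate which is uniform over the shape of the warehouse.

In this paper we look for the smallest constant $\Gamma_N$ such that
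\[
|\bar p(y)|\leq \Gamma_N|y|
\]
in every bounded, centrally symmetric convex warehouse. Long boxes show that $\Gamma_N\geq N-1$. Our main result is that no such warehouse does worse when $N=2$ or $N$ is large enough. For the finitely many remaining $N$ we only get $\Gamma_N\leq N+C$. The growth persists when all goods are treated alike: under invariance by permutations and sign changes, the best constant has order $N/\ln N$. This order is reached by giving every good the same individual storage limit.

Our first order estimates use the methods of Li and Yau \cite{LY} and of Payne (see \cite{Sp}). They do not control $|\bar p(y)|/|y|$ near $y=0$, where the extreme rates occur. There we need the Hessian of the value function. For the logarithm of a positive solution of a heat-type equation, lower Hessian bounds go back to Hamilton \cite{H}, and upper bounds are found in \cite{HZ,Li}. For the exact constant, however, no error term can be afforded. We prove a Hessian inequality which retains a favorable boundary term, and show that for large $N$ this term exceeds the localization error.

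The paper is arranged as follows. Section \ref{sec2} sets up the model. Section \ref{sec3} states and proves the results. Section \ref{sec4} gives an application and the remaining open problem. Two technical lemmas are proved in the appendix.

\section{The model}\label{sec2}

A factory produces $N\geq2$ goods. As in \cite{CCP}, the production $p(t)$ and the inventory $y(t)$ are deviations from target levels, so they may have either sign. They satisfy
\[
dy(t)=p(t)\,dt+\sigma\,dB(t),\qquad y(0)=y^0,
\]
where $\sigma>0$ and $B$ is an $N$-dimensional Brownian motion.

A \emph{warehouse} is a nonempty bounded open convex set $\Omega\subset\mathbb{R}^N$ with $\Omega=-\Omega$. It is \emph{exchangeable} if it is invariant under all permutations and sign changes of the coordinates. Production stops at $\tau=\inf\{t:y(t)\notin\Omega\}$.

\subsection{The Objective}

The factory minimizes
\[
J(p)=E\int_0^\tau\big(|p(t)|^2+|y(t)|^2\big)\,dt
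\]
over progressively measurable controls for which $\tau<\infty$ almost surely.

\section{The Methodology}\label{sec3}

The logarithmic substitution used in \cite{CCP,C2} turns the HJB equation into
\begin{equation}\label{master}
\Delta u=\sigma^{-4}|x|^2u\ \text{ in }\Omega,\qquad u=1\ \text{ on }\partial\Omega .
\end{equation}
This problem has a unique solution $u\in C^\infty(\Omega)\cap C(\overline\Omega)$, and $0<u<1$ in $\Omega$. The value function and the optimal feedback are
\[
z=-2\sigma^2\ln u,\qquad \bar p=\sigma^2\nabla\ln u
\]
(see Section \ref{ver}). Since $u$ is even, $\bar p(0)=0$. Define
\[
\Gamma(\Omega)=\sup_{x\in\Omega\setminus\{0\}}\frac{|\bar p(x)|}{|x|}.
\]
Let $\Gamma_N$ be the supremum of $\Gamma(\Omega)$ over all warehouses, and $\Gamma_N^{\rm ex}$ its supremum over the exchangeable ones. Finally, let $\psi$ solve
\begin{equation}\label{psi}
\psi'(r)+\psi(r)^2=r^2+N-1,\qquad \psi(0)=0 .
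\end{equation}
Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. ``Large $N$'' means larger than an absolute constant.

\begin{theorem}\label{main}
There is an absolute constant $N_0$ such that the following hold.
\begin{itemize}
\item[1)] $N-1\leq\Gamma_N\leq N+C$ for every $N\geq2$.
\item[2)] $\Gamma_N=N-1$ if $N=2$ or $N\geq N_0$.
\item[3)] If $N\geq N_0$ and $|x|\leq\sigma/\sqrt{N-2}$, the supremum of $|\bar p(x)|$ over the warehouses containing $x$ equals $\sigma\psi(|x|/\sigma)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{exch}
As $N\to\infty$,
\[
(1-o(1))\frac{N}{\ln N}\leq\Gamma_N^{\rm ex}\leq C\frac{N}{\ln N}.
\]
The lower bound holds already for the supremum over the cubes $(-R,R)^N$.
\end{theorem}

The upper bounds are proved in Section \ref{upper} and the lower bounds in Section \ref{lower}.

Replacing $\Omega$ by $\Omega/\sigma$, we take $\sigma=1$ from now on. For the upper bounds we may assume that $\partial\Omega$ is smooth. Indeed, mollifying the gauge of $\Omega$ with a radial kernel gives smooth warehouses $\Omega_k$ with the same symmetries and $(1-1/k)\Omega\subset\Omega_k\subset\Omega$. Their solutions converge to $u$ by the maximum principle, and the gradients converge locally by interior estimates.

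\subsection{The Equation of the Value Function}

Let $\Omega$ be smooth, so that $u\in C^\infty(\overline\Omega)$. We write
\[
r=|x|,\qquad K=N+r^2,\qquad \ell=-\ln u,\qquad q=|\bar p|,
\]
so that $\operatorname{div}\bar p=r^2-q^2$. We compare $\bar p$ with the linear feedback $-x$ by setting
\begin{gather*}
b=\bar p+x,\qquad H=\nabla b,\qquad h=\operatorname{tr}H=K-q^2,\\
S=h+|b|^2=N+2r^2+2x\cdot\bar p .
\end{gather*}
The matrix $H$ is symmetric, and $|H|$ denotes its Hilbert--Schmidt norm. Put
\[
L=\Delta+2\bar p\cdot\nabla,\qquad \LL=L-4 .
\]
Differentiating $\operatorname{div}\bar p=r^2-q^2$ gives $L\bar p=2x$. As $Lx=2\bar p$, we get $Lb=2b$. Hence, for a fixed unit vector $\xi$ and $a_\xi=\xi\cdot H\xi$,
\begin{equation}\label{id1}
\LL(b\cdot\xi)^2=2|H\xi|^2,\quad \LL a_\xi=-2|H\xi|^2,\quad \LL h=-2|H|^2,\quad \LL S=0 .
\end{equation}
We also have
\begin{equation}\label{id2}
L\ell=-(r^2+q^2),\qquad Lu=(r^2+2q^2)u,\qquad LK=2N+4x\cdot\bar p .
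\end{equation}
On $\partial\Omega$, let $\nu$ be the outer normal and $\kappa\geq0$ the sum of the principal curvatures. There $\bar p=q\nu$, with $q>0$ by Hopf's lemma, and
\begin{equation}\label{bd}
\partial_\nu q=r^2-q^2-\kappa q\leq r^2-q^2,\qquad x\cdot\nu>0 .
\end{equation}
In the rest of this subsection $N\geq3$. We begin with an estimate of Li--Yau type.

\begin{lemma}\label{grad}
We have $h\geq Nu/2$ in $\overline\Omega$. Consequently
\begin{equation}\label{ly}
q^2\leq K,\qquad \LL K\leq0,\qquad 0<S\leq4K .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $P=Nu/2-h$ has a positive maximum. At that point $h<Nu/2\leq N/2$, so $q^2-r^2=N-h>N/2$. The point is not on the boundary, since (\ref{bd}) would give
\[
\partial_\nu P\leq q\big(N/2-2(q^2-r^2)\big)-2x\cdot\nu<0 .
\]
At an interior point, (\ref{id1}), (\ref{id2}) and $|H|^2\geq h^2/N$ give
\[
LP\geq Nu(N-h)-4h+2h^2/N .
\]
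The right side is positive if $h\leq0$. If $0<h<Nu/2$, it exceeds
\[
2h\big(N-2-h(1-1/N)\big)>h(N-3)\geq0 .
\]
This is impossible at a maximum. Thus $h\geq Nu/2$ and $q^2\leq K$. The other two claims follow from $2x\cdot\bar p\leq r^2+K$.
\end{proof}

Let $F_\xi$ and $g$ solve $\LL F_\xi=\LL g=0$, with boundary values $(b\cdot\xi)^2$ and $h$ respectively. Put $I_\xi=F_\xi-(b\cdot\xi)^2$. Then $\LL I_\xi=-2|H\xi|^2$ and $I_\xi=0$ on $\partial\Omega$. By (\ref{id1}) and the maximum principle,
\begin{equation}\label{comp}
0\leq I_\xi\leq h-g,\qquad g>0,\qquad F_\xi\leq\sum_{i=1}^NF_{e_i}=S-g .
\end{equation}
We call a positive function $\beta\in C^2(\Omega)$ a \emph{barrier} if $\LL\beta\leq2\beta^2$ and $\beta\to\infty$ at $\partial\Omega$. The next lemma is the central estimate.

\begin{lemma}\label{hess}
For every barrier $\beta$ and unit vector $\xi$ we have $a_\xi+\beta>0$ and $a_\xi^2\leq I_\xi(a_\xi+\beta)$. In particular,
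\begin{equation}\label{two}
-\beta<a_\xi\leq I_\xi+\beta\leq h-g+\beta,\qquad |a_\xi|\leq I_\xi+\sqrt{I_\xi\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $a=a_\xi$. Since $|H\xi|^2\geq a^2$,
\[
L(a+\beta)\leq(4+2\beta-2a)(a+\beta).
\]
The right side is negative where $a+\beta<0$, so $a+\beta$ has no negative minimum. It tends to infinity at the boundary, so it is nonnegative, and the strong maximum principle makes it positive.

The function $G=a^2/(a+\beta)$ is convex and homogeneous of degree one in $(a,\beta)$ on $\{a+\beta>0\}$. Therefore
\begin{align*}
\LL G&\geq\Big(1-\frac{\beta^2}{(a+\beta)^2}\Big)\LL a-\frac{a^2}{(a+\beta)^2}\LL\beta\\
&\geq-2|H\xi|^2+\frac{2\beta^2(|H\xi|^2-a^2)}{(a+\beta)^2}\ \geq\ \LL I_\xi .
\end{align*}
As $a$ is bounded, $G\to0$ at $\partial\Omega$. The maximum principle gives $G\leq I_\xi$. Now (\ref{two}) follows from $G\geq a-\beta$ and $a^2\leq I_\xi|a|+I_\xi\beta$.
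\end{proof}

Thus $a_\xi\leq h$, with no error term, wherever some barrier is at most $g$. To find such barriers we measure the size of the warehouse by the mean exit time $T$ of Brownian motion:
\[
\Delta T=-2\ \text{ in }\Omega,\qquad T=0\ \text{ on }\partial\Omega,\qquad T_0=T(0).
\]
The following two lemmas are proved in the appendix.

\begin{lemma}\label{tech}
The following statements hold.
\begin{itemize}
\item[1)] $T\leq T_0$ and $|\nabla T|\leq2\sqrt{T_0}$. Hence the ball $r\leq\sqrt{T_0}/4$ lies in $\Omega$, and $T\geq T_0/2$ on it.
\item[2)] For $0<\varepsilon\leq1$, the following functions are barriers:
\[
\beta_1=4K\Big(\frac1\ell+\frac1{\ell^2}\Big),\qquad \beta_2=\Big(\varepsilon K+\frac{30}{\varepsilon T_0}\Big)\frac{T_0^2}{T^2}.
\]
\item[3)] $\displaystyle g\geq\frac{NS^2}{32K(K+12\ell)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{small}
If $T_0\leq N^{-3/4}$, then $\Gamma(\Omega)\leq CN^{3/4}$.
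\end{lemma}

\subsection{Verification}\label{ver}

Let $\Omega$ be any warehouse. The function $z=-2\ln u$ is bounded, vanishes on $\partial\Omega$, and satisfies $\nabla z=-2\bar p$ and $\frac12\Delta z=|\bar p|^2-|x|^2$. It\^o's formula and localization give, for every admissible control,
\[
J(p)=z(y^0)+E\int_0^\tau|p(t)-\bar p(y(t))|^2\,dt .
\]
The feedback $\bar p$ is smooth in $\Omega$. It is bounded by Theorem \ref{main}, whose proof uses only equation (\ref{master}). So the closed loop equation has a unique solution up to an almost surely finite exit time, and $\bar p$ is optimal.

\subsection{Optimal Control}\label{upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{main} for $N=2$]
We identify $\mathbb{R}^2$ with $\mathbb{C}$ and use Levi-Civita's squaring map. Since $u$ is even, $u(x)=U(x^2/2)$. The function $U$ solves $\Delta U=U$ on the image of $\Omega$, the singularity at $0$ being removable because $U$ is bounded. For $V=\ln U$ we obtain
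\[
(\Delta+2\nabla V\cdot\nabla)|\nabla V|^2=2|\nabla^2V|^2\geq0 .
\]
Since $|\nabla V|=q/r$, this ratio attains its maximum on $\partial\Omega$. If the maximum exceeded $1$, then (\ref{bd}) would give $\partial_\nu(q/r)<0$ there, which is impossible.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main} for $N\geq3$]
\emph{Step 1: a linear bound.} Suppose that $T_0>N^{-3/4}$, and put $r_1=N^{-3/8}/4$. By Lemma \ref{tech} with $\varepsilon=N^{-1/8}$, the ball $r\leq r_1$ lies in $\Omega$ and
\begin{equation}\label{b2}
\beta_2\leq CN^{7/8}\quad\text{for }r\leq r_1 .
\end{equation}
By (\ref{two}), $|a_\xi|\leq h+\beta_2\leq CN$ on this ball. Integrating $\nabla\bar p=H-\mathrm{Id}$ from the origin gives $q\leq CNr$ there. For $r\geq r_1$ the same bound follows from $q^2\leq r^2+N$. Together with Lemma \ref{small}, this proves
\begin{equation}\label{lin}
\Gamma_N\leq CN\quad\text{for all }N\geq3 .
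\end{equation}

\emph{Step 2: removing the error term.} From now on $N$ is large, so that $r_N=(N-2)^{-1/2}\leq r_1$. Keep $T_0>N^{-3/4}$, and fix a point with $r\leq r_N$. There $K\leq N+1$ and $S\geq N-2r\sqrt K\geq N-4$. Lemma \ref{tech} gives
\[
g\geq\frac{cN^2}{N+\ell}.
\]
If $\ell\geq N$, then $g\geq cN^2/\ell$ while $\beta_1\leq CN/\ell$. If $\ell\leq N$, then $g\geq cN$ while $\beta_2\leq CN^{7/8}$. So for large $N$ one of the two barriers is at most $g$ at our point. By (\ref{two}) and (\ref{b2}), $-CN^{7/8}\leq a_\xi\leq h$ for all $\xi$. Thus the eigenvalues of $\nabla\bar p$ lie in $[-N/3,\,N-1+r^2-q^2]$. Along each ray from the origin, the Lipschitz function $q$ therefore satisfies
\begin{equation}\label{ode}
q'\leq\max\{N-1+r^2-q^2,\ N/3\}\quad\text{a.e. on }[0,r_N],\qquad q(0)=0 .
\end{equation}

\emph{Step 3: integration.} On $[0,r_N]$, equation (\ref{psi}) gives $0\leq\psi\leq\sqrt N\tanh(\sqrt Nr)$. Since $\tanh^21<0.6$, we get $\psi^2\leq0.6N$ and $\psi'\geq N/3$ there, for large $N$. So $\psi$ satisfies (\ref{ode}) with equality, and comparison gives
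\[
q\leq\psi(r)\quad\text{for }r\leq r_N .
\]
This also holds when $T_0\leq N^{-3/4}$, because then $q\leq CN^{3/4}r\leq Nr/3\leq\psi(r)$. This is the upper bound in 3).

On $[0,r_N]$ we have $\psi(r)\geq r$, so $\psi'\leq N-1$ and $q\leq(N-1)r$. For $r\geq r_N$,
\[
q^2\leq r^2+N\leq\big(1+N(N-2)\big)r^2=(N-1)^2r^2 .
\]
This proves the upper bound in 2). The one in 1) follows by using (\ref{lin}) for $3\leq N<N_0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{exch}]
We take $N$ large and, by Lemma \ref{small}, $T_0>N^{-3/4}$. The quadratic form $\xi\mapsto F_\xi(0)$ is invariant under permutations and sign changes, so it is a multiple of $|\xi|^2$. Its trace is at most $S(0)=N$ by (\ref{comp}). Hence $F_\xi(0)\leq1$ for unit $\xi$. We spread this information to the ball
\[
|x|\leq\lambda/\sqrt N,\qquad \lambda=(\ln N)/300,
\]
by a change of measure of the kind used in \cite{ATW}. For large $N$ we have $\lambda\geq1$ and $\lambda/\sqrt N\leq r_1$. Fix $x$ in this ball and put $s=\lambda/N$.

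On $\Omega'=\Omega\cap\{r<\sqrt N\}$ we have $q\leq\sqrt{2N}$ and $F_\xi\leq8N$. Extend $\bar p$ and $\phi=F_\xi/(8N)$ by zero outside $\Omega'$. Let $P_x$ be the law of the solution of $dX=\bar p(X)dt+dB$ started at $x$, and let $\tau'$ be its exit time from $\Omega'$.

The function $\omega=1-T/T_0+r^2/N$ is nonnegative in $\Omega'$ and at least $1$ on $\partial\Omega'$. By Lemma \ref{tech}, $\omega(x)\leq C\lambda N^{-1/8}$ and
\[
L\omega\leq2/T_0+4\sqrt{2N/T_0}+8\leq CN^{7/8}.
\]
It\^o's formula gives $P_x(\tau'\leq s)\leq C\lambda N^{-1/8}$, and likewise for $P_0$. Since $\LL F_\xi=0$, the process $e^{-2t}F_\xi(X_t)$ stopped at $\tau'$ is a martingale. Using $\phi(0)\leq1/(8N)$, we get
\begin{equation}\label{mart}
\phi(x)\leq E_x\phi(X_s)+C\lambda N^{-1/8},\qquad E_0\phi(X_s)\leq C\lambda N^{-1/8}.
\end{equation}

Under $P_x$, the process $X_t-(1-t/s)x$, $0\leq t\leq s$, starts at $0$ and ends at $X_s$. Its drift differs from $\bar p$, evaluated along it, by at most $2\sqrt{2N}+|x|/s\leq4\sqrt N$. By Girsanov's theorem its law has a density $Z$ with respect to $P_0$, and $E_0Z^2\leq e^{16Ns}=e^{16\lambda}$. The Cauchy--Schwarz inequality and (\ref{mart}) give
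\[
\phi(x)\leq C\lambda e^{8\lambda}N^{-1/16}\leq CN^{-1/32}.
\]
By (\ref{two}) and (\ref{b2}), $|a_\xi|\leq F_\xi+\beta_2\leq CN^{31/32}$ on the ball, so $q\leq CN^{31/32}r$ there. Outside the ball, (\ref{ly}) gives $q/r\leq\sqrt{1+N^2/\lambda^2}\leq CN/\ln N$.
\end{proof}

\subsection{Asymptotic Analysis}\label{lower}

We now fix $N\geq2$ and let the warehouse grow. In this subsection $E_x$ refers to Brownian motion started at $x$. Put
\[
A_i(t)=\tfrac12\int_0^tB_i(s)^2ds,\qquad A=\sum_iA_i,\qquad \tau_i=\inf\{t:|B_i(t)|=R\}.
\]
By the Feynman--Kac formula $u(x)=E_xe^{-A(\tau)}$. Likewise, $U_i(x)=E_xe^{-A(\tau_i)}$ solves $\Delta U_i=|x|^2U_i$ in the slab $|x_i|<R$. Write $x=(x_1,x')$, and let $f$ solve
\[
f''(s)=(s^2+N-1)f(s),\qquad f(0)=1,\quad f'(0)=0,
\]
so that $\psi=f'/f$. By interior estimates, locally bounded solutions of $\Delta U=|x|^2U$ which converge pointwise also converge locally with all derivatives.

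\begin{lemma}\label{slab}
As $R\to\infty$, we have $U_1(0)\geq e^{-R^2/2-o(R^2)}$, and
\[
U_1(x)/U_1(0)\to f(x_1)e^{-|x'|^2/2}
\]
locally with all derivatives.
\end{lemma}

\begin{proof}
We integrate out $B_2,\dots,B_N$ with the Cameron--Martin formula \cite[Chapter XI]{RY},
\[
E_xe^{-A_i(t)}=(\cosh t)^{-1/2}e^{-\frac12x_i^2\tanh t}.
\]
Girsanov's theorem in the first coordinate then gives
\begin{equation}\label{rep}
U_1(x)=e^{(R^2-x_1^2)/2}\int_0^\infty k(t)\,e^{-\frac12|x'|^2\tanh t}\,\pi(dt).
\end{equation}
Here $k(t)=e^{-t/2}(\cosh t)^{-(N-1)/2}$, and $\pi$ is the law of the exit time from $(-R,R)$ of the process $dY=-Ydt+dB_1$, $Y_0=x_1$.

A continuous centered Gaussian process $Z$ on a compact interval, with largest variance $v$, satisfies $R^{-2}\ln P(\sup|Z|\geq R)\to-1/(2v)$; see \cite{MS}. The mean of $Y$ is bounded, so for fixed $x_1$ and $t>0$,
\[
R^{-2}\ln\pi([0,t])\to-\frac1{1-e^{-2t}} .
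\]
The first claim follows from $U_1(0)\geq e^{R^2/2}k(t)\pi([0,t])$, since $t$ is arbitrary.

Let $\mu$ be the probability measure proportional to $k\pi$. For each fixed $x_1$ and $t$,
\[
\mu([0,t])\leq\frac{\pi([0,t])}{k(t+1)\pi([0,t+1])}\to0 .
\]
Hence $U_1(x)/U_1(x_1,0)\to e^{-|x'|^2/2}$, and this ratio is at most $1$. Also $\theta_R(x_1)=\int\tanh t\,\mu(dt)\in[0,1]$ tends to $1$. By (\ref{rep}) and the equation for $U_1$, the even function $f_R(s)=U_1(s,0)/U_1(0)$ solves
\[
f_R''=\big(s^2+(N-1)\theta_R(s)\big)f_R .
\]
Dominated convergence and Gronwall's inequality give $f_R\to f$ locally uniformly.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Take $\Omega=(-R,R)\times(-R',R')^{N-1}$. As $R'\to\infty$, $u\to U_1$ by dominated convergence. Letting then $R\to\infty$, Lemma \ref{slab} gives
\begin{equation}\label{limit}
\bar p(x)\to\big(\psi(x_1),-x_2,\dots,-x_N\big)
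\end{equation}
locally with all derivatives. Since $\psi'(0)=N-1$, we get $\Gamma_N\geq N-1$. Rotating the box so that its first axis passes through $x$ gives the lower bound in 3).
\end{proof}

\begin{remark}
In the limit (\ref{limit}), the rates $\bar p_i/x_i$ at zero inventory are $N-1,-1,\dots,-1$. Costs stop accruing at the exit time, so the factory drives one good to its limit and steers the others to their targets. In particular, $u$ is not convex for these boxes or for smooth warehouses close to them. The convexity of $u$ asserted in \cite[Theorem 2.1]{C2}, for holding costs vanishing on a subdomain, thus does not hold for the cost $|y|^2$.
\end{remark}

\begin{proof}[Proof of the lower bound in Theorem \ref{exch}]
For the cube $(-R,R)^N$ we have $u(x)=E_x\max_ie^{-A(\tau_i)}$. Since $A(\tau_i\vee\tau_j)\geq A_i(\tau_i)+A_j(\tau_j)$, independence gives
\[
0\leq\sum_iU_i(x)-u(x)\leq\sum_{i<j}E_xe^{-A(\tau_i\vee\tau_j)}\leq\sum_{i<j}\frac{\varphi(x_i)\varphi(x_j)}{\varphi(R)^2}.
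\]
Here $\varphi$ is the even solution of $\varphi''=s^2\varphi$ with $\varphi(0)=1$. It satisfies $\varphi'(s)/(s\varphi(s))\to1$ (the one-good case of \cite[Lemma 3.5]{CCP}), so $\ln\varphi(R)\sim R^2/2$. By Lemma \ref{slab} the right side is $o(U_1(0))$ locally uniformly, and
\[
u(x)/U_1(0)\to\sum_if(x_i)e^{-(|x|^2-x_i^2)/2}.
\]
For $s>0$ it follows that
\[
\lim_{R\to\infty}\frac{\bar p_1(se_1)}s=\frac{f'(s)/s-(N-1)e^{-s^2/2}}{f(s)+(N-1)e^{-s^2/2}}\geq\frac{\psi(s)}s\cdot\frac{f(s)}{f(s)+N}-1 .
\]
With $m=N-1$, comparison gives $f(s)\geq\cosh(\sqrt m\,s)$ and $\psi(s)\geq\sqrt m\tanh(\sqrt m\,s)$. Choose $\sqrt m\,s=\ln(N\ln N)$. Then $f(s)\geq\frac12N\ln N$, and the right side is at least $(1-o(1))N/\ln N$.
\end{proof}

\section{Other Applications}\label{sec4}

Equation (\ref{master}) is the zero energy Schr\"odinger equation of the harmonic oscillator. With $\sigma=1$, its solution $u(x)$ is the probability that a Brownian particle started at $x$, and absorbed at rate $|B|^2/2$, escapes from $\Omega$. Integrating Theorem \ref{main} along a ray gives the Harnack inequality
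\[
\Big|\ln\frac{u(x)}{u(0)}\Big|\leq\frac{N-1}2|x|^2,\qquad x\in\overline\Omega,
\]
in every warehouse, for $N=2$ and for $N\geq N_0$. By (\ref{limit}) the constant is optimal.

We have not computed $N_0$, and the value which our proof provides is large. This leaves one question.

\begin{problem}
Is $\Gamma_N=N-1$ also for $3\leq N<N_0$?
\end{problem}

\section{Appendix}

\subsection{Proof of Lemma \ref{tech}}

\emph{Part 1).} By Anderson's inequality \cite{A}, translating a symmetric convex set does not increase its centered Gaussian measure. We apply this to the set of paths which stay in $\Omega$ up to time $t$. Integrating in $t$ gives $T\leq T_0$.

The gradient bound is classical \cite{Sp}, and we recall its proof. For $\gamma>4$, let $P=|\nabla T|^2+\gamma T$. On $\partial\Omega$ we have $T_\nu<0$ and $T_{\nu\nu}=-2-\kappa T_\nu\geq-2$, so $\partial_\nu P=T_\nu(2T_{\nu\nu}+\gamma)<0$. The maximum of $P$ is therefore interior. If $\nabla T\neq0$ there, then $-\gamma/2$ is an eigenvalue of $\nabla^2T$, and
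\[
\Delta P=2|\nabla^2T|^2-2\gamma\geq\gamma^2/2-2\gamma>0,
\]
which is impossible. So $P\leq\gamma T_0$, and we let $\gamma\to4$.

\emph{Part 2).} Let $\chi(\ell)=\ell^{-1}+\ell^{-2}$. Then $|\chi'|\leq\chi^2$ and $2|\chi'|+\chi''\leq6\chi^2$. By (\ref{id2}) and (\ref{ly}),
\begin{align*}
\LL(K\chi)&\leq K\big(|\chi'|(r^2+q^2)+\chi''q^2\big)+4rq|\chi'|\\
&\leq(6K^2+4K)\chi^2\leq8K^2\chi^2 .
\end{align*}
Thus $\LL\beta_1\leq32K^2\chi^2=2\beta_1^2$.

Next let $\zeta=T/T_0\in(0,1]$ and $M=\varepsilon K+30/(\varepsilon T_0)$, so that $\beta_2=M\zeta^{-2}$. We have $\LL M\leq0$, $|\nabla M|\leq M\sqrt K$ and $|\nabla\zeta|\leq2/\sqrt{T_0}$. Moreover,
\[
L\zeta^{-2}=6\zeta^{-4}|\nabla\zeta|^2-2\zeta^{-3}L\zeta\leq\zeta^{-4}\big(28/T_0+8\sqrt{K/T_0}\big).
\]
Since $16\sqrt{K/T_0}\leq2\varepsilon K+32/(\varepsilon T_0)$, we conclude that
\[
\LL\beta_2\leq M\zeta^{-4}\big(28/T_0+16\sqrt{K/T_0}\big)\leq2M^2\zeta^{-4}=2\beta_2^2 .
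\]
Both functions tend to infinity at $\partial\Omega$, where $\ell=T=0$.

\emph{Part 3).} By (\ref{id2}), (\ref{ly}) and $K\geq3$,
\begin{align*}
\LL K^2&=K(8x\cdot\bar p-4r^2)+8r^2\leq4K(r^2+q^2),\\
\LL(K\ell)&\leq-K(r^2+q^2)-4x\cdot\bar p\leq-\tfrac13K(r^2+q^2).
\end{align*}
So $\Phi=K(K+12\ell)$ satisfies $\LL\Phi\leq0$. For a constant $\gamma>0$ this gives $\LL(2\gamma S-16\gamma^2\Phi)\geq0$. On $\partial\Omega$, Lemma \ref{grad} gives
\[
2\gamma S-16\gamma^2\Phi\leq2\gamma S-\gamma^2S^2\leq1\leq2g/N .
\]
By the maximum principle, $2\gamma S-16\gamma^2\Phi\leq2g/N$ in $\Omega$. At a given point $x$ we choose $\gamma=S(x)/(16\Phi(x))$, which yields the claim. \qed

\subsection{Proof of Lemma \ref{small}}

Put $\varrho=r^2+(N+8)T_0$. By Lemma \ref{tech},
\[
\Delta(T\varrho)=-2\varrho+2NT+4x\cdot\nabla T\leq-2r^2-16T_0+8r\sqrt{T_0}\leq-r^2\leq\Delta\ell .
\]
Both $T\varrho$ and $\ell$ vanish on $\partial\Omega$. Hence $\ell\leq T\varrho$ in $\Omega$, and $q^2\leq4T_0\varrho^2$ on $\partial\Omega$. At boundary points with $T_0\varrho\leq1$ this gives $q^2\leq4\varrho$. At the other boundary points, $q^2\leq r^2+N\leq(1+NT_0)\varrho$. Since $NT_0\leq N^{1/4}$,
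\[
|b|^2\leq CN^{1/4}\varrho\quad\text{on }\partial\Omega .
\]
Next, $\LL\varrho\leq4N$ by (\ref{ly}), and $\LL(T/u)\leq L(T/u)=(-2-r^2T)/u\leq-2$. So $\LL(\varrho+2NT/u)\leq0$, and the maximum principle gives
\[
F_\xi\leq CN^{1/4}(\varrho+2NT/u).
\]
For $r\leq1$ we have $\ell\leq T_0\varrho\leq C$, so $1/u\leq C$. Therefore
\begin{equation}\label{F}
(b\cdot\xi)^2+I_\xi=F_\xi\leq CN^{1/4}(r^2+NT_0)\quad\text{for }r\leq1 .
\end{equation}
We distinguish three ranges of $r$.
\begin{itemize}
\item[1)] If $r\leq\sqrt{T_0}/4$, then $I_\xi\leq CN^{5/4}T_0\leq CN^{1/2}$. With $\varepsilon=1$ we have $\beta_2\leq C(N+1/T_0)\leq CN^{1/4}/T_0$. The last inequality in (\ref{two}) gives $|a_\xi|\leq CN^{3/4}$. Integrating from the origin, $q\leq CN^{3/4}r$.
\item[2)] If $\sqrt{T_0}/4\leq r\leq1$, then (\ref{F}) gives $|b|^2\leq CN^{5/4}r^2$, so $q\leq CN^{5/8}r$.
\item[3)] If $r\geq1$, then $q\leq\sqrt{N+1}\,r$ by (\ref{ly}).
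\end{itemize}
Hence $\Gamma(\Omega)\leq CN^{3/4}$. \qed

\end{document}
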